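# Potential Information of Smooth Positive Channels: The Cost of Invariance and an Optimal Estimator for maxCMI

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential measure quantifies the dependence of $Y$ on $X$ given $Z$ using only the channel $p_{Y|X,Z}$. Rahimzamani and Kannan observed that their measure maxCMI is invariant under reparametrization of the inputs, and asked for optimal estimators of it in the continuous case. We study channels on unit cubes whose conditional density is $s$-Hölder and bounded away from zero. Let $d=d_x+d_z$ be the input dimension and $d_y$ the output dimension.

We prove that *every* potential measure that vanishes exactly under conditional independence, and is invariant under the reparametrizations $(x,z)\mapsto(\alpha(x,z),\beta(z))$, has minimax error at least of order $(\log N/N)^{s/(2s+d)}$ from $N$ samples. If the measure also obeys data processing, the lower bound becomes
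$$\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+d}}+\Big(\frac{\sqrt{\log N}}{N}\Big)^{\frac{4s}{4s+2d+d_y}}.$$
We give a polynomial-time estimator of maxCMI that attains this rate for every known $s>0$, whenever the input law dominates a fixed multiple of the uniform law. This determines the minimax rate of maxCMI, and of Shannon capacity, on this class. It also shows that no measure with these three properties can be estimated at a faster rate.

## 1 Introduction

Given a channel $p=p_{Y|X,Z}$ and a distribution $q$ on its inputs, the potential conditional mutual information qCMI of [1] is $I(X;Y|Z)$ evaluated under $q_{X,Z}\,p_{Y|X,Z}$. A uniform $q$ gives uCMI, and optimizing over $q$ gives
$$\mathrm{maxCMI}(p):=\sup_q\ \mathrm{qCMI}(p).$$

Ordinary CMI does not depend on the coordinates in which the inputs are recorded, but it depends on their distribution. For uCMI the situation is reversed. As noted in [1], maxCMI depends on neither. That paper proves consistency of an estimator for fixed $q$ and leaves optimal estimation of maxCMI open.

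One could hope to estimate maxCMI as accurately as uCMI. Failing that, one could hope to replace it by another invariant measure that is easier to estimate. We determine how far either hope can be realized.

*An Example*: Let $p(y|x,z)=1+\mu(x,z)(2y-1)$ for $y\in(0,1)$, where $\mu$ has a single peak and vanishes on the boundary. A change of coordinates can make the peak wide or narrow, so an invariant measure can depend only on its height. A narrow spike on a wide, almost flat peak changes the height but is hard to detect. This argument uses no formula for the measure.

*The Measures*: A potential measure is any map $\Phi:\mathcal P\to[0,\infty)$, where $\mathcal P$ is the class of smooth positive channels in Assumption 1. No continuity of $\Phi$ is assumed. We consider three postulates, for $p,p'\in\mathcal P$.

- **(P1) Faithfulness.** $\Phi(p)=0$ if and only if $p(y|x,z)$ does not depend on $x$.
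- **(P2) Invariance.** $\Phi(p')=\Phi(p)$ if $p'(y|x,z)=p(y|\alpha(x,z),\beta(z))$, where $(x,z)\mapsto(\alpha(x,z),\beta(z))$ is a diffeomorphism of the input space.
- **(P3) Data processing.** $\Phi(p')\le\Phi(p)$ if $p'$ is obtained from $p$ by applying a Markov kernel to $X$ before the channel and a Markov kernel to $Y$ after it. Both kernels may depend on $z$.

The maps in (P2) preserve ordinary CMI. Postulates (P1) and (P3) are conditional forms of the first two axioms of Gao, Kannan, Oh and Viswanath [2].

*A Simple Property*: Write $w=(x,z)$ and $p_w=p(\cdot|w)$. For fixed $z$ and a distribution $\pi$ on $x$, let $p_\pi=\int p_{x,z}\,\pi(dx)$. Since CMI is an average over $z$,
$$\mathrm{maxCMI}(p)=\sup_z\sup_\pi I_z(\pi),\qquad I_z(\pi):=\int D(p_{x,z}\|p_\pi)\,\pi(dx).\tag{1}$$
Hence maxCMI satisfies (P1)–(P3). When $Z$ is absent, it is the Shannon capacity.

*Related work*: The nearest neighbor capacity estimator of [2] is proved consistent for discrete inputs. Egger et al. [3] give confidence intervals for the capacity of finite channels, and identify the best of several such channels. Tsur et al. [4] prove consistency of neural estimators on continuous alphabets. We know of no earlier minimax rate for capacity or maxCMI with continuous inputs. Closest in spirit to our lower bound is the work of Kong [5], who shows that faithfulness and data processing can conflict with smoothness of a functional on a finite probability simplex.

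Smooth integral functionals of a positive density can be estimated at rate $N^{-1/2}$ when the density is smooth enough [6–9]. The maximum of a regression function cannot; see [10]. Our proofs use the classical hidden-bump and random-sign priors [11]. They also use cubic expansions with truncation across resolutions [8, 12], and the Blahut–Arimoto iteration [13, 14]. The new steps are to derive the separation between hypotheses from the postulates alone, and to control the expansion for all input distributions at once without losing a logarithm.

*Main Contributions*: For smooth positive channels, define
$$a_N=\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+d}},\qquad b_N=\Big(\frac{\sqrt{\log N}}{N}\Big)^{\frac{4s}{4s+2d+d_y}},\qquad \epsilon_N=\max\{a_N,b_N\}.$$

1. We prove a lower bound of order $a_N$ for every measure satisfying (P1) and (P2), and of order $\epsilon_N$ if (P3) also holds. Choosing the inputs by adaptive interventions can save at most the logarithms.
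2. We estimate maxCMI at rate $\epsilon_N$ in polynomial time, when the input law dominates a multiple of the uniform law. For this class, this answers the third question in Section 5 of [1].
3. We show that the bound $a_N$ is also attained in every dimension, by a measure satisfying (P1) and (P2). In contrast, uCMI can be estimated at rate $N^{-1/2}$ once $s>(d+d_y)/2$.

## 2 Estimator

We observe $N$ independent pairs $(W_i,Y_i)$, with $W_i=(X_i,Z_i)\in(0,1)^d$ and $Y_i\in(0,1)^{d_y}$. Here $d_x,d_y\ge1$ and $d_z\ge0$. The estimator is given the parameters $s$ and $L$ of Assumption 1. Constants $c,C$ depend only on these and on the dimensions, and $N$ is taken sufficiently large.

Put $k=\lceil s\rceil-1$, $\ell=\log N$ and $\epsilon=\epsilon_N$. Define $T$ by $2^{-sT}=\epsilon$, and let
$$J=\lceil T\rceil,\qquad j_0=\Big\lfloor\frac{\log_2(N/\ell)}{2s+d+d_y}\Big\rfloor,\qquad m_j=N2^{-jd}.$$
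Then $j_0\le J$. The *grid* consists of the centers of the dyadic cubes of side $2^{-\lceil\max(1,s)T\rceil}$. It has at most $N^C$ points, and $p$ varies by at most $C\epsilon$ on each cell. We split the sample into four blocks $\kappa=0,1,2,3$ of size $\lfloor N/4\rfloor$.

### 2.1 Local density estimation

Choose points in $(0,1)^d$ that form a unisolvent set for polynomials of degree at most $k$. Surround them by small disjoint balls. By continuity, any choice of one point from each ball is still unisolvent, with Lagrange polynomials bounded by a constant on the cube.

Given $w$ and $j\le J$, rescale these balls to the dyadic cube of side $2^{-j}$ that contains $w$. From the inputs of block $\kappa$, form $\lceil c_1m_j\rceil$ disjoint tuples with one point in each ball, where $c_1$ is a small constant. If there are too few points, the algorithm returns $0$. Let $\omega_i$ be the Lagrange weights for evaluation at $w$, averaged over the tuples. These weights depend only on the inputs, reproduce polynomials of degree $k$, and satisfy
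$$\sum_i|\omega_i|\le C,\qquad \max_i|\omega_i|\le C/m_j.\tag{2}$$

Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials in $y$ of degree at most $k$, on dyadic cubes of side $2^{-j}$. Let $K_j$ be its kernel, and set
$$\hat p^{\,\kappa}_{j,w}(y)=\sum_{i\in\text{block }\kappa}\omega_iK_j(y,Y_i).$$
The *pilot* $\tilde p_w(y)$ equals $\hat p^{\,0}_{j_0,w}(y)$, clipped to $[1/L,L]$, at grid points $(w,y)$. It is constant on grid cells.

### 2.2 Bias correction

For $\kappa=1,2,3$, define the increments
$$\hat\Delta^\kappa_{j_0,w}=\hat p^{\,\kappa}_{j_0,w}-\tilde p_w,\qquad \hat\Delta^\kappa_{j,w}=\hat p^{\,\kappa}_{j,w}-\hat p^{\,\kappa}_{j-1,w}\quad(j_0<j\le J).$$
We multiply increments from different blocks and keep only certain combinations of levels. With $\eta=d_y/(4d+2d_y)$ and $T'=T+(3/s)\log_2\ell$, let
$$\begin{aligned}
\mathcal J_1&=\{j_0,\dots,J\},\\
\mathcal J_2&=\{\mathbf j\in\mathcal J_1^2:\ j_1+j_2\le T+\eta|j_1-j_2|\},\\
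\mathcal J_3&=\{\mathbf j\in\mathcal J_1^3:\ j_1+j_2+j_3\le T'\}.
\end{aligned}$$
The term $\eta|j_1-j_2|$ makes both the bias and the noise geometrically summable.

Fix a grid point $(x,z)$ and a distribution $\pi$ on the $x$-grid. As in (1), a distribution in a subscript denotes an average over $x$ at this $z$. Put $\pi_1=\delta_x$, $\pi_2=\pi$ and $F(a,b)=a\log(a/b)$. We estimate $D(p_{x,z}\|p_\pi)$ by
$$\int\Big[F(\tilde p_{\pi_1},\tilde p_{\pi_2})+\sum_{r=1}^3\frac1{r!}\sum_{e\in\{1,2\}^r}\partial_eF(\tilde p_{\pi_1},\tilde p_{\pi_2})\sum_{\mathbf j\in\mathcal J_r}\prod_{\kappa=1}^r\hat\Delta^\kappa_{j_\kappa,\pi_{e_\kappa}}\Big]dy,\tag{3}$$
where $\partial_e=\partial_{e_1}\cdots\partial_{e_r}$. Let $\hat D_z(x,\pi)$ be this number clipped to $[0,2\log L]$.

### 2.3 maxCMI estimator

An estimate of $I_z(\pi)$ need not be concave in $\pi$. This is the source of the local optima mentioned in [1]. We avoid them by using the estimated divergences in a damped Blahut–Arimoto iteration.

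> **Algorithm 1: maxCMI algorithm**
>
> **Data:** Samples $(X_i,Y_i,Z_i)$ and parameters $s,L$.
>
> **Step 1:** Compute the pilot and the increments on the grid.
>
> **Step 2:** Put $n_0=\lceil\ell/\epsilon^2\rceil$. For each grid value $z$, start from the uniform distribution $\pi^1$ and iterate
> $$\pi^{t+1}(x)\propto\pi^t(x)\exp\{\epsilon\hat D_z(x,\pi^t)\}.$$
> Set $\hat C_z=\frac1{n_0}\sum_{t\le n_0}\sum_x\pi^t(x)\hat D_z(x,\pi^t)$ and $\bar\pi_z=\frac1{n_0}\sum_{t\le n_0}\pi^t$.
>
> **Return** $\widehat{\mathrm{maxCMI}}=\max_z\hat C_z$ and the potential $\hat q=\bar\pi_{\hat z}\otimes\delta_{\hat z}$, where $\hat z$ attains the maximum.

The integrand in (3) is a piecewise polynomial of bounded degree with at most $N^C$ pieces. The algorithm therefore uses at most $N^C$ arithmetic operations, logarithms and exponentials.

## 3 Properties

**Assumption 1.** Fix $s>0$ and $L>1$.

a) The partial derivatives of $(w,y)\mapsto p_w(y)$ of orders $0,\dots,k$ are bounded by $L$. Those of order $k$ are $(s-k)$-Hölder with constant $L$.

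b) $p_w(y)\ge1/L$ for all $w,y$.

c) $P(W\in E)\ge\mathrm{vol}(E)/L$ for every measurable $E\subset(0,1)^d$.

Let $\mathcal P$ be the set of channels satisfying a) and b). The input law need not be smooth and may have atoms. Condition b) is not assumed in [1]. Our upper bounds need it, while our lower bounds remain valid for any larger class.

Define $R_N(\Phi)=\inf_{\hat\Phi}\sup E|\hat\Phi-\Phi(p)|$, with the supremum over all laws satisfying Assumption 1. Let $R^u_N(\Phi)\le R_N(\Phi)$ be the same risk when the inputs are known to be uniform.

**Theorem 1.** *There are a channel $p^\star\in\mathcal P$ that depends on $x$ and constants $c,N_0>0$, none of which depends on $\Phi$, such that the following hold for all $N\ge N_0$.*

*(a) If $\Phi$ satisfies (P1) and (P2), then $R_N^u(\Phi)\ge c\,\Phi(p^\star)\,a_N$.*

*(b) If $\Phi$ satisfies (P1)–(P3), then $R_N^u(\Phi)\ge c\,\Phi(p^\star)\,\epsilon_N$.*

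*(c) If the statistician may choose each input as a randomized function of the past, then (a) and (b) hold with $\log N$ replaced by $1$.*

*(d) If (P2) is required only for separate maps $(\alpha(x),\beta(z))$, then (a) holds with $\max\{d_x,d_z\}$ in place of $d$, for another such channel $p^\star$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Under Assumption 1, for all large $N$, the following hold with probability at least $1-1/N$:*
$$\big|\widehat{\mathrm{maxCMI}}-\mathrm{maxCMI}(p)\big|\le C\epsilon_N,$$
*and the qCMI of $p$ at the potential $\hat q$ is at least $\mathrm{maxCMI}(p)-C\epsilon_N$.*

*Proof.* See Appendices B and C. ∎

The estimator and its target both lie in $[0,2\log L]$, so the bound also holds in expectation.

**Corollary 1.** *Under Assumption 1, $R_N(\mathrm{maxCMI})\asymp R_N^u(\mathrm{maxCMI})\asymp\epsilon_N$. For $d_z=0$, this is the minimax rate for Shannon capacity.*

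The rate is $a_N$ when $d_y\le4s+2d$, and $b_N$ otherwise.

## 4 Comparison of the measures

To see the role of each postulate, consider the measure
$$\Phi_K(p)=\sup_{x,x',z,y}\big|P(Y\le y|x,z)-P(Y\le y|x',z)\big|,$$
where $\le$ is coordinatewise. It satisfies (P1) and (P2).

**Proposition 1.** *Under Assumption 1:*

*(a) $R_N(\Phi_K)\asymp a_N$.*

*(b) If $s>(d+d_y)/2$ and $q$ is a known bounded density on $(0,1)^d$, then $R_N(\mathrm{qCMI})=O(N^{-1/2})$.*

*Proof.* See Appendix D. ∎

Thus parts (a) and (b) of Theorem 1 are both sharp, for every smoothness and all dimensions.

| Postulates imposed | Best rate among all such measures | Attained by |
|---|---|---|
| (P1), (P2) | $a_N$ | $\Phi_K$; also maxCMI if $d_y\le4s+2d$ |
| (P1), (P2), (P3) | $\max\{a_N,b_N\}$ | maxCMI |

For example, take scalar $X,Y,Z$ and $s=2$, which corresponds to the bounded Hessian assumed in [1]. Estimating uCMI to accuracy $\delta$ takes $O(\delta^{-2})$ samples. Every faithful invariant potential measure needs $\Omega(\delta^{-3}\log(1/\delta))$ samples, and this many suffice for maxCMI.

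## 5 Future Directions

1. *Vanishing densities*: Without Assumption 1b), even entropy has a different minimax rate [17]. We have not determined the rate of maxCMI in that case.
2. *Separate reparametrizations*: We do not know whether some measure attains the bound of Theorem 1(d) when $d_z\ge1$.
3. *Practical estimators*: Algorithm 1 uses $s$ and $L$, and its running time has a large exponent. A tuning-free estimator with the same rate would be useful.

## Appendix A: Proof of Theorem 1

Fix an estimator, and let $R$ be its largest risk over $\mathcal P$ under uniform inputs. We will connect the trivial channel to $p^\star$ by a chain of steps, each of which raises $\Phi$ by at most $24R$.

### A.1 A testing inequality

Let $p^0,p^1,\dots,p^M\in\mathcal P$. Suppose that the law of the data under $p^0$ is within total variation $1/2$ of the uniform mixture of its laws under $p^1,\dots,p^M$. Then
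$$\min_{i\ge1}\Phi(p^i)\le\Phi(p^0)+8R.\tag{4}$$
Indeed, suppose the gap $\Gamma=\min_i\Phi(p^i)-\Phi(p^0)$ is positive, and threshold the estimator at its midpoint. The two error probabilities sum to at least $1/2$. Under some channel the estimator therefore errs by at least $\Gamma/2$ with probability at least $1/4$.

To check the hypothesis we use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the usual second moment calculation:
$$1+\chi^2=E\big(1+\langle p',p''\rangle\big)^N\le Ee^{N\langle p',p''\rangle},\qquad\langle p',p''\rangle:=\iint\frac{(p'-p^0)(p''-p^0)}{p^0}\,dw\,dy.\tag{5}$$
Here $p',p''$ are independent uniform draws from the alternatives.

### A.2 Peaks

A *peak at* $v\in(0,1)^d$ is a smooth function $\mu$ on $[0,1]^d$ that vanishes on the boundary and satisfies $\partial_i\mu=(v_i-w_i)g_i$ for every $i$, with $g_i$ smooth and nonnegative on the open cube. It is *strict* if every $g_i$ is positive there. Its *height* is $\mu(v)$, and $0\le\mu\le\mu(v)$. Peaks at $v$ form a convex cone, and the sum of a peak and a strict peak is strict.

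**Lemma 1.** *If $\mu$ and $\mu'$ are strict peaks of the same height, possibly at different points, then $\mu'=\mu\circ\Theta$ for a diffeomorphism $\Theta$ of the form in (P2).*

*Proof.* We prove a triangular form of the Morse lemma. Let $t$ be the height, and put $M_i(w)=\mu(v_1,\dots,v_{i-1},w_i,\dots,w_d)$. Then $M_1=\mu$, $M_{d+1}=t$, and
$$M_{i+1}-M_i=(w_i-v_i)^2G_i,\qquad G_i=\int_0^1\lambda\,g_i\big(v_{<i},\,v_i+\lambda(w_i-v_i),\,w_{>i}\big)\,d\lambda>0.$$
The smooth function $\Psi_i=(w_i-v_i)\sqrt{G_i}$ depends only on $w_i,\dots,w_d$. Differentiating its square gives $\partial_i\Psi_i=g_i(v_{<i},w_{\ge i})/(2\sqrt{G_i})>0$.

As $w_i$ runs through $(0,1)$, $\Psi_i$ increases from $-\sqrt{M_{i+1}}$ to $\sqrt{M_{i+1}}$, where $M_{i+1}=t-\sum_{j>i}\Psi_j^2$. Solving for $w_d,\dots,w_1$ in turn shows that $\Psi$ is a triangular diffeomorphism onto the open ball of radius $\sqrt t$. Moreover $\mu=t-|\Psi|^2$.

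Construct $\Psi'$ from $\mu'$ in the same way and take $\Theta=\Psi^{-1}\circ\Psi'$. Its last $d_z$ coordinates depend only on $z$. ∎

Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, equal to $1$ on $[1/4,3/4]$ and monotone on each side of this interval. Let $h=1/n$, with $n$ a multiple of $4$. Divide $[1/4,3/4]^d$ into $M=(n/2)^d$ cubes of side $h$. For each center $v$, the functions
$$A(w)=\prod_i\psi(w_i),\qquad B_{v,h}(w)=\prod_i\psi\Big(\frac12+\frac{w_i-v_i}h\Big)$$
and $B_{v,h/2}$ are peaks at $v$ of height $1$. For $v\in[1/4,3/4]^d$, a strict peak of height $1$ is
$$E_v(w)=\prod_i\frac{w_i(1-w_i)}{v_i(1-v_i)}\,e^{\lambda_i(w_i-v_i)},\qquad\lambda_i=\frac1{1-v_i}-\frac1{v_i}.$$
Indeed, $\partial_i\log E_v=(v_i-w_i)\big[\frac1{w_iv_i}+\frac1{(1-w_i)(1-v_i)}\big]$.

Let $u(y)=2y_1-1$ and $p^\mu=1+\mu(w)u(y)$. We use heights $t\le t_0$ and perturbations of amplitude at most $\delta=c_0h^s$, whose derivatives of order $j$ are $O(\delta h^{-j})$. For small enough constants $t_0,c_0\in(0,1]$, all the channels below belong to $\mathcal P$.

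By Lemma 1 and (P2), $\varphi(t):=\Phi(p^{tE_v})$ does not depend on $v$. By (P1), $\varphi(0)=0$. We take $p^\star=p^{t_0E_v}$ with $v$ the center of the unit cube.

Every peak $\mu$ at a point $v\in[1/4,3/4]^d$, with height $t\le t_0$ and $p^\mu\in\mathcal P$, satisfies
$$|\Phi(p^\mu)-\varphi(t)|\le8R.\tag{6}$$
This is trivial for $t=0$. For $t>0$, the peak $(1-\theta)\mu+\theta tE_v$ is strict and has height $t$. Its channel lies in the convex set $\mathcal P$ and has value $\varphi(t)$. With $\theta=1/(2N)$ the two data laws are within total variation $1/2$, so (4) applies in both directions.

### A.3 Proof of parts (a) and (d)

Let $n$ be the least multiple of $4$ with $n\ge(N/\ell)^{1/(2s+d)}$, so that $\delta\asymp a_N$. Take $t\ge0$ and $0<\gamma\le\delta$ with $t+\gamma\le t_0$. Compare $p^0=p^{tA}$ with the $M$ channels $p^{tA+\gamma B_{v,h}}$.

The perturbations have disjoint supports, so (5) gives
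$$\chi^2\le M^{-1}\exp(LN\delta^2h^d)\le M^{-1}N^{Lc_0^2}\le1$$
if $c_0$ is small. The null has height $t$ and every alternative has height $t+\gamma$. By (4) and two uses of (6),
$$\varphi(t+\gamma)\le\varphi(t)+24R.\tag{7}$$
Summing from $0$ to $t_0$ gives $\Phi(p^\star)\le24R\lceil t_0/\delta\rceil$. This proves (a).

For (d), repeat the argument with peaks in one variable only. Use the channels $1+\mu(x)u(y)$ if $d_x\ge d_z$, and $1+\mu(z)x_1u(y)$ otherwise. The diffeomorphism of Lemma 1 then acts on that variable alone.

### A.4 Proof of part (b)

If $d_y=1$, then $b_N\le a_N$ and (a) suffices. Assume $d_y\ge2$.

Let $\psi_\pm(r)=\psi(2r)-\psi(2r-1)$ and define
$$f_{\mathbf i}(y)=\psi(ny_1-i_1/2)\,\psi_\pm(2ny_2-i_2)\prod_{l\ge3}\psi(ny_l-i_l).$$
The indices satisfy $-1\le i_1<2n$, $0\le i_2<2n$, $i_1\equiv i_2\pmod 2$, and $0\le i_l<n$ for $l\ge3$. There are at most $3n^{d_y}$ such functions. Their supports are disjoint and have volume at most $h^{d_y}$. For signs $\sigma_{\mathbf i}=\pm1$, put $\xi_\sigma=\sum_{\mathbf i}\sigma_{\mathbf i}f_{\mathbf i}$.

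The supports are staggered so that every $y_1$ satisfies $\psi(ny_1-i_1/2)=1$ for some $i_1$. Hence, for uniform $Y$ and any value of $Y_1$, the conditional law of $\xi_\sigma(Y)$ is symmetric and gives mass at least $2^{-d_y}$ to $\{-1,1\}$.

The next lemma shows that processing the output can turn a fine oscillation of size $\delta$ into a smooth signal of order $\delta^2$.

**Lemma 2.** *Let $0\le t\le t_0$, $0<\gamma\le2^{-d_y-3}\delta^2$ and $S=tu+\delta\xi_\sigma$. There is a Markov kernel on the output space that maps the density $1$ to $1$, and the density $1+S$ to $1+(t+\gamma)u$.*

*Proof.* As in Blackwell's comparison of experiments [15], we check a convex order. Let $Y$ be uniform and $U=u(Y)$, so that $U$ is uniform on $[-1,1]$. By conditional symmetry, for every real $r$,
$$E(S-r)_+-E(tU-r)_+=\tfrac12E\big(\delta|\xi_\sigma|-|tU-r|\big)_+.\tag{8}$$
We claim that (8) is at least $E((t+\gamma)U-r)_+-E(tU-r)_+$. The latter is zero if $|r|\ge t+\gamma$, and it is always at most $\gamma EU_+=\gamma/4$.

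If $|r|<t+\gamma$, then $r$ is within $\delta/4$ of $tu_0$ for some $u_0\in[-1,1]$. The event $|U-u_0|\le\delta/4$ has probability at least $\delta/8$, and on it $|tU-r|\le\delta/2$. Thus (8) is at least
$$\frac12\cdot\frac\delta8\cdot2^{-d_y}\cdot\frac\delta2\ \ge\ \frac\gamma4,$$
which proves the claim.

Strassen's theorem [16] states that integrable real variables $S',S$ with equal means, and with $E(S'-r)_+\le E(S-r)_+$ for all $r$, can be coupled so that $E[S|S']=S'$. Apply it to $S'\sim(t+\gamma)U$. We obtain a coupling of uniform points $Y,Y'$ with
$$E[S(Y)\,|\,Y']=(t+\gamma)u(Y'),$$
where $Y'_1$ is determined by $S'$ and the other coordinates of $Y'$ are drawn independently. The conditional law of $Y'$ given $Y$ is the required kernel. ∎

Let $t+\gamma\le t_0$, with $\gamma$ as in Lemma 2, and define
$$p^{v,\sigma}=p^{tA}+\delta B_{v,h}(w)\xi_\sigma(y),\qquad\mu=tA+\gamma B_{v,h/2}.$$
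We show that $p^\mu$ is obtained from $p^{v,\sigma}$ as in (P3). Write $v=(x_v,z_v)$, and fix $x_0$ whose first coordinate lies outside the support of $\psi$.

- Suppose $|z-z_v|_\infty\le h/4$. The output density is $1+S$ at $(x_v,z)$ and $1$ at $(x_0,z)$. Send $x$ to $x_v$ with probability $\mu(x,z)/(t+\gamma)$, and to $x_0$ otherwise. Then apply the kernel of Lemma 2. The resulting density is $1+\mu u$.
- For any other $z$, we have $\mu=tA$. Keep $x$, and replace $y_2$ by a fresh uniform variable. This removes $\xi_\sigma$ and again gives $1+\mu u$.

By (P3) and (6), $\Phi(p^{v,\sigma})\ge\varphi(t+\gamma)-8R$ for every $v$ and $\sigma$.

Now compare $p^0=p^{tA}$ with the family $p^{v,\sigma}$. In (5), different centers give inner product zero. Equal centers give $\sum_{\mathbf i}\sigma_{\mathbf i}\sigma'_{\mathbf i}c_{\mathbf i}$, with $0\le c_{\mathbf i}\le L\delta^2h^{d+d_y}$. Since $\cosh r\le e^{r^2/2}$,
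$$\chi^2\le M^{-1}\exp\big(2L^2N^2\delta^4h^{2d+d_y}\big).$$
Let $n$ be the least multiple of $4$ with $n\ge(N^2/\ell)^{1/(4s+2d+d_y)}$. Then $\chi^2\le M^{-1}N^{2L^2c_0^4}\le1$ for small $c_0$.

By (4) and (6), inequality (7) holds for all steps $\gamma\le2^{-d_y-3}\delta^2$, and $\delta^2\asymp b_N$. Summing gives $R\ge c\,\Phi(p^\star)b_N$. Together with (a), this proves (b).

### A.5 Proof of part (c)

Fix a sampling rule as well as an estimator, and let $R$ be their largest risk. Inequalities (4) and (6) remain valid. Choose $n$ as before, with $1$ in place of $\ell$.

Under the null $p^{tA}$, one of the $M$ open cubes receives at most $N/M$ inputs in expectation. With probability at least $3/4$, it receives at most $m=\lceil4N/M\rceil\le CNh^d$. We use only the alternatives at its center $v$.

In this cube the output densities are $(1-B_{v,h})r_0+B_{v,h}\,r$, where $r_0=1+tu$. Under the null, $r=r_0$. Under the alternatives, $r=r_0+\gamma u$ or $r=r_0+\delta\xi_\sigma$.

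Generate in advance a list of independent draws from $r$. At an input $w$ in the cube, return the next unused entry with probability $B_{v,h}(w)$, and otherwise return a fresh draw from $r_0$. This produces the correct law.

By the calculation in (5), the $\chi^2$ divergence for the first $m$ entries is at most $e^{Lm\delta^2}-1$ in the first case and $e^{2L^2m^2\delta^4h^{d_y}}-1$ in the second. For small $c_0$ it is at most $1/4$. These entries can therefore be coupled to agree with probability at least $3/4$. Using the same remaining randomness, the two experiments agree with probability at least $1/2$. Hence (4) applies, and the proofs above go through. ∎

## Appendix B: Proof of Theorem 2

The inequalities $\epsilon\ge a_N$ and $\epsilon\ge b_N$ are equivalent to
$$\frac{\ell\,2^{dT}}N\le\epsilon^2,\qquad\frac{\ell\,2^{(d+d_y/2)T}}{N^2}\le\epsilon^2.\tag{9}$$
Comparing exponents also gives $2^{-4sj_0}\le\epsilon\le2^{-sj_0}$. Below, "with high probability" means with probability $1-O(N^{-2})$.

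### B.1 The local estimators

By (9), $m_J$ is at least a positive power of $N$. Assumption 1c) and the Chernoff bound show that all the weights exist with high probability. We condition on inputs for which they do.

The operator $\Pi_j$ is a contraction in $L^2$ and is bounded in $L^\infty$ uniformly in $j$. Taylor's theorem and (2) give
$$\|E\hat p^{\,\kappa}_{j,w}-p_w\|_\infty\le C2^{-sj}.\tag{10}$$

**Lemma 3.** *Let $j_0\le j\le J$, $V_j=2^{jd_y}/m_j$ and $\nu=\hat p^{\,\kappa}_{j,w}-E\hat p^{\,\kappa}_{j,w}$. For a fixed bounded $G$ and $\tau\ge1$, with probability at least $1-2e^{-\tau}$,*
$$\Big|\int G\nu\Big|\le C\Big(\|G\|_2\sqrt{\tau/m_j}+\|G\|_\infty\,\tau/m_j\Big).\tag{11}$$
*With high probability, for all blocks, levels and grid points,*
$$\|\nu\|_\infty\le C\big(\sqrt{\ell V_j}+\ell V_j\big),\qquad\|\nu\|_2\le C\sqrt{V_j}.\tag{12}$$

*Proof.* The variable $\int G\nu$ is the centered version of $\sum_i\omega_i(\Pi_jG)(Y_i)$. By (2), its variance is at most $C\|G\|_2^2/m_j$, and its summands are bounded by $C\|G\|_\infty/m_j$. Bernstein's inequality gives (11).

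For the sup norm, apply (11) with $\tau=C\ell$ to $G=2^{jd_y/2}\phi$, for each $\phi$ in the piecewise Legendre orthonormal basis of the range of $\Pi_j$.

For the $L^2$ norm, we use Talagrand's inequality in the form given in [18]. It states that a sum $\nu$ of independent centered Hilbert space vectors, each of norm at most $b$, satisfies
$$\|\nu\|\le2E\|\nu\|+C(\sigma\sqrt\tau+b\tau)$$
with probability at least $1-e^{-\tau}$, where $\sigma^2=\sup_{\|G\|\le1}\mathrm{Var}\langle G,\nu\rangle$. Here $E\|\nu\|_2^2\le CV_j$, $\sigma^2\le C/m_j$ and $b\le C\sqrt{V_j/m_j}$. Take $\tau=C\ell$, and use $2^{jd_y}\ge\ell$ and $m_j\ge\ell^2$. ∎

Since $\ell V_{j_0}\le2^{-2sj_0}$, with high probability
$$\sup_w\|\tilde p_w-p_w\|_\infty\le C2^{-sj_0}.\tag{13}$$
We also condition on a block $0$ for which (13) holds. Let $\mathcal E$ be the event that (12) holds in blocks $1,2,3$.

**Lemma 4.** *Fix $r\le3$, grid points $w_1,\dots,w_r$, a bounded function $g$, and $\lambda\ge1$. The probability that $\mathcal E$ occurs and*
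$$\Big|\int g\Big[\sum_{\mathbf j\in\mathcal J_r}\prod_{\kappa=1}^r\hat\Delta^\kappa_{j_\kappa,w_\kappa}-\prod_{\kappa=1}^r(p_{w_\kappa}-\tilde p_{w_\kappa})\Big]dy\Big|>C\lambda\|g\|_\infty\,\epsilon$$
*is at most $C\ell^3N^{-\lambda}$.*

This lemma is proved in Appendix C.

### B.2 Uniformity over input distributions

We claim that, with high probability,
$$\sup_{x,z,\pi}\big|\hat D_z(x,\pi)-D(p_{x,z}\|p_\pi)\big|\le C\epsilon,\tag{14}$$
where the supremum is over all grid points and all distributions on the $x$-grid.

Expand $F(p_{\pi_1},p_{\pi_2})$ to third order about the pilot. By (13), the remainder is at most $C2^{-4sj_0}\le C\epsilon$. It remains to compare each term of the expansion with its estimate in (3).

A union bound over a net of distributions $\pi$ would be too costly, so we use a power series. On $[1/L,L]^2$, each derivative of $F$ of order one to three can be written as
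$$\partial_eF(a,b)=\sum_{n\ge0}c_{e,n}(a)(1-b/L)^n,\qquad|c_{e,n}(a)|\le C(n+1)^2.$$
This holds because $b$ enters only through $\log b$, $b^{-1}$, $b^{-2}$ or $b^{-3}$. Let $\mathcal G_n$ be the set of functions
$$c_{e,n}(\tilde p_{v_0})\prod_{i=1}^n(1-\tilde p_{v_i}/L),$$
as $e$ and the grid points $v_0,\dots,v_n$ vary. It has at most $N^{C(n+1)}$ members, each bounded by $C(n+1)^2(1-L^{-2})^n$.

Apply Lemma 4 with $\lambda=C'(n+1)$ to every $n$, every $g\in\mathcal G_n$, and all $w_1,\dots,w_r$. If $C'$ is large, all these bounds hold together with high probability.

The power $(1-\tilde p_\pi/L)^n$ is the average of $\prod_i(1-\tilde p_{v_i}/L)$ under $\pi^{\otimes n}$. Hence the $n$th term in the series for $\partial_eF(\tilde p_{\pi_1},\tilde p_{\pi_2})$ lies in the convex hull of $\mathcal G_n$. Similarly, the products in (3) and their targets are averages of those in Lemma 4, with common weights. For every $\pi$, the total error is therefore at most
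$$C\epsilon\sum_{n\ge0}(n+1)^3(1-L^{-2})^n\le C\epsilon.$$
Clipping cannot increase the error, since the divergence lies in $[0,2\log L]$. This proves (14).

### B.3 The iteration

Fix $z$, and let $C_z$ be the maximum of $I_z(\pi)$ over distributions on the grid. Since (14) is uniform, it applies to the data-dependent iterates. By concavity of $I_z$,
$$\hat C_z\le\frac1{n_0}\sum_tI_z(\pi^t)+C\epsilon\le I_z(\bar\pi_z)+C\epsilon\le C_z+C\epsilon.\tag{15}$$

Exponential weights with step $\epsilon$ and $K$ actions has regret at most $(\log K)/\epsilon+\epsilon n_0H^2/8$ over $n_0$ rounds, for any sequence of gains in $[0,H]$ [19, Theorem 2.2]. In our case this is at most $Cn_0\epsilon$. By (14) and convexity of the divergence,
$$\hat C_z\ge\max_x\frac1{n_0}\sum_tD(p_{x,z}\|p_{\pi^t})-C\epsilon\ge\max_xD(p_{x,z}\|p_{\bar\pi_z})-C\epsilon\ge C_z-C\epsilon.$$
The last step uses the identity $I_z(\pi)=\sum_x\pi(x)D(p_{x,z}\|f)-D(p_\pi\|f)$ with $f=p_{\bar\pi_z}$.

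Finally, $F$ is Lipschitz on $[1/L,L]^2$. Rounding the inputs to the grid therefore changes every $I_z(\pi)$ by at most $C\epsilon$. By (1), $\max_zC_z$ is within $C\epsilon$ of maxCMI. This proves the first assertion of the theorem, and (15) at $\hat z$ proves the second. ∎

## Appendix C: Proof of Lemma 4

Normalize $\|g\|_\infty=1$ and omit the points $w_\kappa$ from the notation. Write $\hat\Delta^\kappa_j=\Delta^\kappa_j+\zeta^\kappa_j$, where $\Delta^\kappa_j$ is the conditional mean. By (10) and (13),
$$\|\Delta^\kappa_j\|_\infty\le C2^{-sj},\qquad\Big\|\sum_{j\in\mathcal J_1}\Delta_j^\kappa-(p-\tilde p)\Big\|_\infty\le C\epsilon.$$
Each $\zeta_j^\kappa$ is either a noise from Lemma 3 or the difference of two at adjacent levels. It therefore satisfies (11) and (12) with larger constants. Different blocks are independent.

For a pair of levels, let $\Sigma$ be their sum and $\Gamma$ their absolute difference. Each value of $(\Sigma,\Gamma)$ arises from at most two pairs.

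### C.1 Bias

Summing the products of means over all of $\mathcal J_1^r$ gives the target up to $C\epsilon$. For $r=2$, the omitted terms contribute at most
$$C\sum_{\Gamma\ge0}\ \sum_{\Sigma>T+\eta\Gamma}2^{-s\Sigma}\le C\epsilon.$$
For $r=3$, at most $C\ell^3$ terms are omitted, and each is at most $C2^{-sT'}=C\epsilon/\ell^3$.

Expanding the retained products leaves at most $C\ell^3$ terms that contain noise. In each one, choose a noise factor of highest level, condition on the other blocks, and apply (11) with $\tau=\lambda\ell$. The total failure probability is at most $C\ell^3N^{-\lambda}$. We now add up the resulting bounds on $\mathcal E$. Each mean factor contributes $C2^{-sj}$, which is summable over its level.

### C.2 One noise factor

By (9), these terms total at most
$$C\lambda\sum_{j\le J}\sqrt{\ell/m_j}\le C\lambda\epsilon.$$

### C.3 Two noise factors

For $j\le j'$, put $H(j,j')=\sqrt{\ell V_j/m_{j'}}$. By (9),
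$$H(j,j')^2=\frac{\ell}{N^2}\,2^{(d+d_y/2)\Sigma-d_y\Gamma/2}\le\epsilon^2\,2^{(d+d_y/2)(\Sigma-T)-d_y\Gamma/2}.$$
Since $(d+d_y/2)\eta=d_y/4$, summing first over $\Sigma\le T+\eta\Gamma$ gives
$$\sum_{(j,j')\in\mathcal J_2,\ j\le j'}H(j,j')\le C\epsilon\sum_{\Gamma\ge0}2^{-d_y\Gamma/8}\le C\epsilon.\tag{16}$$

Let $(j,j')\in\mathcal J_2$, and let $g'$ be the product of $g$ and any remaining factor. Use (11) with $G=g'\zeta_j$, and bound the norms of $\zeta_j$ by (12). Writing $H=H(j,j')$, we get
$$\Big|\int g'\zeta_j\zeta_{j'}\Big|\le C\lambda\|g'\|_\infty H\Big(1+\frac\ell{\sqrt{m_{j'}}}+\ell H\Big)\le C\lambda\|g'\|_\infty H.\tag{17}$$
The second inequality uses $m_{j'}\ge\ell^2$ and $H\le C\epsilon$.

Any two levels of a triple in $\mathcal J_3$ sum to at most $T'-j_0\le T$, so they form a pair in $\mathcal J_2$. By (16) and (17), the terms with exactly two noise factors total at most $C\lambda\epsilon$, for both $r=2$ and $r=3$.

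### C.4 Three noise factors

Let the levels be $j\le j'\le j''$. Apply (17) to the last two factors, with $g'=g\zeta_j$. The term is at most
$$C\lambda\big(\sqrt{\ell V_j}+\ell V_j\big)\sqrt{\ell V_{j'}/m_{j''}}.$$
Put $Q=2^{(d+d_y/2)T'}/N^2$. By (9), $Q\le\ell^C\epsilon^2$. The ordering of the levels gives $j+j'\le2T'/3$, $2j+j'\le T'$ and $2j+j'+j''\le4T'/3$. Hence
$$\frac{V_jV_{j'}}{m_{j''}}\le\frac{2^{(d+2d_y/3)T'}}{N^3}\le Q^{3/2},\qquad\frac{V_j^2V_{j'}}{m_{j''}}\le\frac{2^{(4d/3+d_y)T'}}{N^4}\le Q^2.$$
These terms total at most $\lambda\ell^C\epsilon^{3/2}\le C\lambda\epsilon$. This completes the proof. ∎

## Appendix D: Proof of Proposition 1

We rerun Section 2.1 with other values of $\epsilon$. The proofs of (10)–(13) need only a grid of polynomial size, $\epsilon\le2^{-sj_0}$, and $m_J\ge N^c$. These conditions hold in both cases below. We clip each estimator to the bounded range of its target, so exceptional events contribute $O(N^{-2})$ to the risk.

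**(a)** The lower bound is Theorem 1(a). For the upper bound take $\epsilon=a_N$. Apply (10) and (11) at level $J$, with $\tau=C\ell$, to the indicators $G=1\{\cdot\le y\}$. With high probability, this estimates $P(Y\le y|w)$ at every grid point to within
$$C\big(2^{-sJ}+\sqrt{\ell/m_J}\big)\le Ca_N.$$
Restricting the supremum in $\Phi_K$ to the grid changes it by at most $Ca_N$.

**(b)** Take $\epsilon=N^{-1/2}$, so that $m_J\asymp N^{1-d/(2s)}$. Constants may now depend on $\|q\|_\infty$. Define
$$g_{x,z}=\log\frac{\tilde p_{x,z}}{\int\tilde p_{x',z}\,q(x'|z)\,dx'}.$$
This function is bounded by $2\log L$. A first-order expansion of $F$ about the pilot, together with (13), gives
$$\mathrm{qCMI}(p)=\iint q(w)g_w(y)p_w(y)\,dy\,dw+O(2^{-2sj_0}).$$
The remainder is $O(N^{-1/2})$, because $s>(d+d_y)/2$.

Estimate the integral by substituting $\hat p^{\,1}_{J,w}$ for $p_w$. By (10), the conditional bias is $O(N^{-1/2})$. Given the inputs and block $0$, the estimate is a sum of independent terms, one for each sample of block $1$. The weight of a sample vanishes unless $w$ lies in the same dyadic cube. By (2), each term is therefore bounded by $C2^{-Jd}/m_J=C/N$, and the conditional variance is at most $C/N$. ∎
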